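\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DX}{D_{\mathcal X}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Gs}{\mathfrak{G}_{nT}(\Phi)}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Adaptation across Multiway Domains via a Single Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

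\begin{abstract}
This paper gives a short proof of the excess risk bound of Feng, Han and Du for zero-shot domain adaptation with a shared representation and a low-rank tensor of linear classifiers. The completed model is an approximate empirical risk minimizer among low-rank models, so it suffices to apply the textbook Rademacher bound at each point of one finite net. The size of the net follows from the invertibility of diagonally dominant matrices. The proof uses no chain rule for Gaussian complexity, no real algebraic geometry and no pseudo-dimension. It also removes the diversity and strong convexity assumptions, reduces the dependence on the feature dimension from $p$ to $\sqrt p$, and raises the exponent of the statistical term from $1/4$ to $1/2$.
\end{abstract}

\section{Introduction}

Data are often gathered under a combination of conditions, such as a site, a sensor and a type of weather. With $M$ factors of $d$ levels each there are $D=d^M$ domains, and a learner can visit only a few of them. Feng, Han and Du \cite{FHD} studied the case where all domains share a $p$-dimensional representation and their linear classifiers form a tensor with slices of rank $K$. Their learner fits the representation and the classifiers on $T$ random domains and then completes the tensor. Their main theorem bounds the excess risk averaged over all $D$ domains, and requires $T$ to be only polynomial in $p,K,d,M$.

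Their proof recovers parameters. A chain rule for Gaussian complexity controls the risk on the source domains. Task diversity exchanges the learned representation for the true one, and strong convexity converts risk into distance between classifiers. Warren's theorem then bounds a pseudo-dimension, which gives covering numbers and a guarantee for tensor completion. This last step uses hypothetical classifiers on the domains that have no data. Finally, distances are converted back into risk. Since the conclusion concerns risk alone, we ask:
\begin{center}
\textbf{Can the excess risk be bounded directly, without recovering any parameter?}
\end{center}

\subsection{Our Contributions}
We show that it can, with two short lemmas.
\begin{itemize}
\item For a \emph{fixed} tensor of classifiers, the risk converges uniformly over representations (Lemma~\ref{lem:rep}). This needs only the Rademacher bound and scalar contraction, which the original proof also uses.
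\item Bounded low-rank tensors have a small net (Lemma~\ref{lem:net}). The proof computes the rank of one matrix in two ways.
\item A union bound over the net gives the main theorem of \cite{FHD}, with better rates and without diversity or strong convexity (Theorem~\ref{thm:main}). Read literally, the printed theorem needs two small corrections. Section~\ref{sec:main} states them, and Appendix~\ref{app:more} shows that they are necessary.
\end{itemize}

\section{Related Work}

Baxter \cite{Baxter} and Maurer, Pontil and Romera-Paredes \cite{MPR} analyzed representation learning with random tasks. We follow them in separating the error from sampling tasks and the error from sampling data. In their bounds the first error involves the complexity of the representation class. Tripuraneni, Jordan and Jin \cite{TJJ} divided this complexity by the total sample size, assuming a common input distribution and diverse tasks, and \cite{FHD} builds on their theorem and chain rule. For the average over domains, we find that the common input distribution is enough. Li and Zhang \cite{LZ} later obtained minimax rates in a different multiway model, with linear regression, low Tucker rank and a structured set of observed domains. We know of no earlier alternative proof of the theorem of \cite{FHD}.

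The use of Warren's theorem \cite{Warren} for low-rank completion is due to Srebro, Alon and Jaakkola \cite{SAJ}. One cannot simply discretize the factors of a low-rank tensor, since they may be arbitrarily large while the tensor stays bounded. Zhang and Kileel \cite{ZK} bounded the covering numbers of polynomial images, including such tensors, by slicing and the Petrovskii--Oleinik--Milnor--Thom theorem. Lemma~\ref{lem:net} is a bound of the same kind with a linear algebra proof, whose ingredients are classical. Applying a polynomial entrywise to obtain a nearly diagonal matrix of small rank is the method of Alon \cite{Alon}. Polynomials of squared distances were used for two-distance sets in \cite{LRS}. R\'onyai, Babai and Ganapathy \cite{RBG} replaced algebraic geometry by a dimension count when bounding zero patterns.

\section{Preliminary and Overview}

\paragraph{Notation.}
We identify $[D]$ with $[d]^M$ and linear classifiers with vectors in $\R^p$. A tensor $U\in(\R^p)^D$ assigns a classifier $U_t$ to each domain $t$. The norm $\|\cdot\|$ is Euclidean for both vectors and tensors, and $\odot$ is the entrywise product. An $r$-net of a set is a subset that comes within distance $r$ of each of its points. The letter $\sigma$ denotes independent uniform signs. Logarithms are natural, $\delta\in(0,1)$, and suprema are assumed measurable.

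\subsection{Problem Setup}
The model is that of \cite{FHD}. Domain $t$ has a distribution $\cD_t$ of pairs $(x,y)$, and the marginal law of $x$ is the same for every $t$. The source domains form a uniformly random $T$-element set $S\subseteq[D]$. Given $S$, we draw independent samples $(x_{ti},y_{ti})\sim\cD_t$ for $t\in S$ and $i\in[n]$.

Representations belong to a class $\Phi$ of maps into $\R^p$, and classifiers to a set $\cW\subseteq\R^p$. A tensor is \emph{low-rank} if
\begin{equation}\label{eq:lowrank}
U_t=\sum_{k=1}^K\bigodot_{j=1}^M\alpha_{k,j,t_j}\quad\text{for all }t\in[d]^M,
\qquad \alpha_{k,j,l}\in\R^p .
\end{equation}
Let $\cC$ be the set of low-rank tensors with all $U_t\in\cW$. The true model consists of a representation $\phi^*$ and a low-rank tensor $\cT^*=(w_t^*)_t$. For a loss $\ell$, define the excess loss and the excess risks
\begin{gather*}
f_t(w,\phi;x,y)=\ell(\ip{w}{\phi(x)},y)-\ell(\ip{w_t^*}{\phi^*(x)},y),
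\qquad \cE_t(w,\phi)=\E_{\cD_t}f_t(w,\phi;x,y),\\
\cE(U,\phi)=\frac1D\sum_{t\in[D]}\cE_t(U_t,\phi),\qquad
\wh\cE(U,\phi)=\frac1{nT}\sum_{t\in S}\sum_{i\in[n]}f_t(U_t,\phi;x_{ti},y_{ti}).
\end{gather*}

The learner first minimizes the empirical loss over $\Phi$ and over one classifier in $\cW$ per source domain. Call the result $\hat\phi$ and $(\tilde w_t)_{t\in S}$. It then picks a low-rank tensor $\wh\cT=(\hat w_t)_{t\in[D]}$ minimizing the \emph{residual} $\frac1T\sum_{t\in S}\|\hat w_t-\tilde w_t\|_1$. The quantity to bound is $\cE(\wh\cT,\hat\phi)$.

\paragraph{Notion of Complexity.}
With independent standard Gaussian vectors $g_{ti}\in\R^p$, put
\[
\Gs=\frac1{nT}\,\E\sup_{\phi\in\Phi}\sum_{t,i}\ip{g_{ti}}{\phi(x_{ti})}.
\]
The symbols $C(\Phi)$ and $C(\cW)$ in \cite{FHD,TJJ} stand for the complexities of the two classes. We use only that $\Gs\le\sqrt{C(\Phi)/(nT)}$ and the normalization $C(\cW)\ge1$.

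\paragraph{Standard Tools.}
The first tool is the Rademacher bound. Let $\xi_1,\dots,\xi_k$ be independent, and let the functions in $\cF$ take values in one interval of length $b$. Put
\[
Z=\sup_{f\in\cF}\frac1k\sum_i\big(\E f(\xi_i)-f(\xi_i)\big),\qquad
\fR=\frac1k\,\E\sup_{f\in\cF}\sum_i\sigma_if(\xi_i).
\]
Symmetrization and bounded differences \cite{BLM} give $\E e^{sZ}\le e^{2s\fR+s^2b^2/(8k)}$ for $s>0$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:rad}
Z\le2\fR+b\sqrt{\log(1/\delta)/(2k)}.
\end{equation}
This also holds for a uniform sample without replacement, with $\fR$ computed for independent uniform draws, by Hoeffding's comparison \cite{Hoeffding,TBK}. Indeed, enlarge the set of values of the independent draws at random to a $k$-element set. That set is uniform, and given it, the mean of the empirical measure is the uniform measure on it. Since $e^{sZ}$ is convex in the empirical measure, Jensen's inequality transfers the bound on $\E e^{sZ}$.

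The second tool is contraction \cite[Lemma 26.9]{SSBD}. If $A\subseteq\R^k$ is bounded and each $\psi_i:\R\to\R$ is $c$-Lipschitz, then
\begin{equation}\label{eq:contr}
\E\sup_{a\in A}\sum_i\sigma_i\psi_i(a_i)\le c\,\E\sup_{a\in A}\sum_i\sigma_ia_i .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

We first compare $\cE$ with $\wh\cE$ for one tensor, then reduce $\cC$ to finitely many tensors, and then combine the two steps. Complete proofs are in Appendix~\ref{app:proofs}. We use the following part of the assumptions of \cite{FHD}.

\begin{assumption}\label{assum}\leavevmode
\begin{enumerate}
\item $\phi^*\in\Phi$, and for each $t$, $w_t^*\in\cW$ and $(w_t^*,\phi^*)$ minimizes the risk on $\cD_t$ over $\cW\times\Phi$.
\item $0\le\ell\le B$, and $\ell(\cdot,y)$ is $L$-Lipschitz for each $y$.
\item $\|w\|\le W$ for all $w\in\cW$, and $\|\phi(x)\|\le\DX$ for all $\phi\in\Phi$ and all $x$.
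\end{enumerate}
\end{assumption}

Write $R=L\DX W$. For $w,w'\in\cW$ and $\phi\in\Phi$, the assumption gives
\begin{equation}\label{eq:basic}
|f_t(w,\phi;\cdot)|\le2R,\qquad 0\le\cE_t(w,\phi)\le2R,\qquad
|f_t(w,\phi;\cdot)-f_t(w',\phi;\cdot)|\le L\DX\|w-w'\|.
\end{equation}

\subsection{Learning the Representation for a Fixed Tensor}

\begin{lemma}\label{lem:rep}
Let Assumption~\ref{assum} hold and fix $U\in\cW^D$. With probability at least $1-2\delta$, every $\phi\in\Phi$ satisfies
\[
\cE(U,\phi)\le\wh\cE(U,\phi)+\frac{2R}{\sqrt T}+\sqrt{2\pi}\,LW\Gs
+\Big(1+\frac2{\sqrt n}\Big)R\sqrt{\frac{2\log(1/\delta)}T}.
\]
\end{lemma}

Passing from the source domains to all domains costs nothing that depends on $\Phi$. The domains share their input distribution, so we can fix $x$ first, and then $\phi(x)$ is just one vector in a ball. Passing from the samples to the source domains needs no chain rule, because the classifiers are fixed.

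\subsection{Covering the Low-Rank Tensors}

\begin{lemma}\label{lem:net}
Let $\mathcal A$ be a set of diameter at most $\Delta$ in a Euclidean space. Suppose it lies in the image of a polynomial map of degree at most $M$ in $q$ real variables. For an integer $m\ge1$, put
\[
N=\binom{2Mm+q}{q},\qquad r=\frac{\Delta\log(2N)}{2m}.
\]
Then $\mathcal A$ has an $r$-net with at most $N$ points.
\end{lemma}

By \eqref{eq:lowrank}, the lemma applies to $\cC$ with $\Delta=2W\sqrt D$ and any $q\ge pKdM$. No bound on the factors $\alpha_{k,j,l}$ is required.

\subsection{Main Theorem}\label{sec:main}

Put
\[
Q=\max\{p,2\}\,KdM^2,\qquad \Gamma=R\sqrt{\frac{2Q\log(8ed)+4\log(1/\delta)}T}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold. With probability at least $1-2\delta$, every $\wh\cT=(\hat w_t)_t\in\cC$ satisfies
\[
\cE(\wh\cT,\hat\phi)\le\frac{L\DX}T\sum_{t\in S}\|\hat w_t-\tilde w_t\|+\Gamma+\frac{4R}{\sqrt n}+\sqrt{2\pi}\,LW\Gs .
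\]
\end{theorem}

The main theorem of \cite{FHD} also assumes unique minimizers, strong convexity and $(\nu,\epsilon)$-diversity. It asserts that, with probability at least $1-3\delta$,
\begin{equation}\label{eq:FHD}
\begin{split}
\cE(\wh\cT,\hat\phi)\le{}&\frac RT\sum_{t\in S}\|\hat w_t-\tilde w_t\|_1
+Rp\sqrt{\frac{KdM^2\log(8ed)+\log(p/\delta)}T}\\
&+\tilde{\mathcal O}\Big(\frac{C(\cW)}n+\frac{C(\Phi)}{nT}\Big)^{1/4}.
\end{split}
\end{equation}
Theorem~\ref{thm:main} gives this term by term. Our first term is at most theirs under the normalization $W\ge1$. The proof in \cite{FHD} also produces the coefficient $L\DX$, and so uses the same normalization; Appendix~\ref{app:smallW} treats $W<1$. For $p\ge2$, $\Gamma$ is at most the second term, since $2p\le p^2$ and $4\le p^2$. Our last two terms are $\mathcal O(\tau^{1/2})$, where $\tau=C(\cW)/n+C(\Phi)/(nT)$. This is $\mathcal O(\tau^{1/4})$ if $\tau\le1$, and otherwise $\cE\le2R$ suffices.

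The comparison involves two corrections to the literal statement. Appendix~\ref{app:examples} shows that \eqref{eq:FHD} can fail if either is omitted.
\begin{itemize}
\item The completed classifiers must be restricted, and we take them in $\cW$. This is implicit in \cite{FHD}, whose proof applies to them a supremum over $w\in\cW$. One can enforce it by minimizing the residual over $\cC$. Appendix~\ref{app:free} proves a bound of the same form with no restriction, where the second term necessarily involves $B$.
\item For $p=1$, the second term needs a numerical constant larger than $1$. Theorem~\ref{thm:main} gives the constant $2$.
\end{itemize}

\begin{remark}
The proof bounds $\cE-\wh\cE$ uniformly on $\cC\times\Phi$. So it also covers joint minimization of the empirical loss over $\cC\times\Phi$, a constrained form of the end-to-end training in the experiments of \cite{FHD}. That estimator has $\wh\cE\le0$, and its bound has no residual term.
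\end{remark}

\section{Conclusion}
The guarantee for adaptation across multiway domains follows from one net of low-rank tensors and the Rademacher bound at each of its points. Diversity and strong convexity play no part in it. They remain useful for a separate purpose, which is to show that the residual of the two-stage learner is small.

\appendix

\section{Proofs in Section~\ref{sec:theory}}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rep}]
We apply \eqref{eq:rad} once to the domains and once to the data.

\emph{Domains.} Consider the functions $t\mapsto\cE_t(U_t,\phi)\in[0,2R]$, indexed by $\phi$. Conditioning on $x$ gives $\cE_t(U_t,\phi)=\E_x\psi_{t,x}(\ip{U_t}{\phi(x)})$. Here each $\psi_{t,x}$ is $L$-Lipschitz, and the law of $x$ does not depend on $t$. For any $t_1,\dots,t_T$, move the supremum inside $\E_x$ and use \eqref{eq:contr}:
\[
\E_\sigma\sup_\phi\sum_i\sigma_i\cE_{t_i}(U_{t_i},\phi)
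\le\E_x\E_\sigma\sup_{\|z\|\le\DX}\sum_i\sigma_i\psi_{t_i,x}(\ip{U_{t_i}}z)
\le L\DX\,\E_\sigma\Big\|\sum_i\sigma_iU_{t_i}\Big\|\le R\sqrt T .
\]
So \eqref{eq:rad} gives, with probability at least $1-\delta$ and for all $\phi$,
\begin{equation}\label{eq:domains}
\cE(U,\phi)\le\frac1T\sum_{t\in S}\cE_t(U_t,\phi)+\frac{2R}{\sqrt T}+R\sqrt{\frac{2\log(1/\delta)}T}.
\end{equation}

\emph{Data.} Condition on $S$. Consider the functions $(t,x,y)\mapsto f_t(U_t,\phi;x,y)\in[-2R,2R]$ on the $nT$ independent triples $(t,x_{ti},y_{ti})$. Write $U_t=\|U_t\|u_t$ with $\|u_t\|=1$, and realize the signs as $\sigma_{ti}=\operatorname{sign}\ip{g_{ti}}{u_t}$. Then $\sigma_{ti}u_t=\sqrt{\pi/2}\;\E[g_{ti}\mid\sigma]$. By \eqref{eq:contr} and Jensen's inequality,
\[
\fR\le\frac{LW}{nT}\,\E\sup_\phi\sum_{t,i}\ip{\sigma_{ti}u_t}{\phi(x_{ti})}\le\sqrt{\pi/2}\,LW\Gs .
\]
So \eqref{eq:rad} gives, with probability at least $1-\delta$ and for all $\phi$,
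\begin{equation}\label{eq:data}
\frac1T\sum_{t\in S}\cE_t(U_t,\phi)\le\wh\cE(U,\phi)+\sqrt{2\pi}\,LW\Gs+2R\sqrt{\frac{2\log(1/\delta)}{nT}}.
\end{equation}
Adding \eqref{eq:domains} and \eqref{eq:data} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:net}]
Assume $r<\Delta$, since otherwise one point suffices. A maximal subset of $\mathcal A$ with pairwise distances greater than $r$ is an $r$-net. It is therefore enough to rule out $N+1$ such points $U^0,\dots,U^N$.

The Chebyshev polynomial $P_m$ of degree $m$ satisfies $|P_m|\le1$ on $[-1,1]$ and $P_m(\frac{y+1/y}2)=\frac{y^m+y^{-m}}2$. Set
\[
A_{ij}=P_m\Big(\frac{\Delta^2+r^2-2\|U^i-U^j\|^2}{\Delta^2-r^2}\Big),\qquad 0\le i,j\le N .
\]
For $i\ne j$ the argument lies in $[-1,1]$, so $|A_{ij}|\le1$. For $i=j$ it equals $\frac{y+1/y}2$ with $y=\frac{\Delta+r}{\Delta-r}\ge e^{2r/\Delta}$, so $A_{ii}>\frac12e^{2mr/\Delta}=N$. Thus $A$ is strictly diagonally dominant and has rank $N+1$.

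Now let $\theta^j\in\R^q$ be a preimage of $U^j$ under the polynomial map. Each row of $A$ lists the values at $\theta^0,\dots,\theta^N$ of a polynomial of degree at most $2Mm$. These polynomials form a space of dimension $N$. So $A$ has rank at most $N$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Since $\cE\le2R$, we may assume $\Gamma<2R$. Apply Lemma~\ref{lem:net} to $\cC$ with $\Delta=2W\sqrt D$, $q=Q/M$ and $m=qD$. We check below that these values give
\begin{equation}\label{eq:numbers}
r\le W,\qquad \frac R{\sqrt T}\Big(4+\sqrt{2\log(N/\delta)}\Big)\le\Gamma .
\end{equation}
Apply Lemma~\ref{lem:rep} at each point of the net, with $\delta/N$ in place of $\delta$. By \eqref{eq:basic} and Cauchy--Schwarz, moving $U\in\cC$ to its nearest net point changes each of $\cE(U,\phi)$ and $\wh\cE(U,\phi)$ by at most $R/\sqrt T$. Hence, with probability at least $1-2\delta$, all $U\in\cC$ and $\phi\in\Phi$ satisfy
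\[
\cE(U,\phi)\le\wh\cE(U,\phi)+\Gamma+\frac{2\Gamma}{\sqrt n}+\sqrt{2\pi}\,LW\Gs .
\]
The empirical risk minimizer does at least as well on the sample as the true model, so $\wh\cE(\tilde w,\hat\phi)\le0$. By \eqref{eq:basic},
\[
\wh\cE(\wh\cT,\hat\phi)\le\frac{L\DX}T\sum_{t\in S}\|\hat w_t-\tilde w_t\| .
\]
The last two displays and $\Gamma<2R$ give the theorem.

\emph{Checking \eqref{eq:numbers}.} From $\Gamma<2R$, $T\le D$ and $\log(8ed)>3$ we get $d^M=D>3dM^2$. This forces $d,M\ge2$, and $d\ge13,6,4$ for $M=2,3,4$ respectively. Hence $q\ge8$ and $Q\ge\max\{100,8d\}$. Using $\binom aq\le(ea/q)^q$ and $2e^q\le3^q$,
\[
2N\le\big(3(1+2M)D\big)^q\le(4^MD)^q=(4d)^Q .
\]
Since $\log^2(4d)\le3d$, it follows that $r\le WM\log(4d)/\sqrt D\le W$.

Put $s=\log(1/\delta)$. We have $\log(4d)\le\log(Q/2)\le Q/25$, so $8\sqrt{2Q\log(4d)}\le3Q$. Also $8\sqrt{2s}\le16+2s$ and $3Q+32\le2Q\log(2e)$. Therefore
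\[
\Big(4+\sqrt{2Q\log(4d)+2s}\Big)^2\le2Q\log(4d)+3Q+32+4s\le2Q\log(8ed)+4s. \qedhere
\]
\end{proof}

\section{More Discussion of Section~\ref{sec:main}}\label{app:more}

This appendix concerns the literal reading of \eqref{eq:FHD}. The proof of Theorem~\ref{thm:main} does not use it.

\subsection{The Two Corrections Are Necessary}\label{app:examples}

Take $p=1$, $M=2$, $\cW=[-1,1]$ and $\Phi=\{\phi^*\}$, with $\phi^*\equiv1$, all $w_t^*=1$ and $y=1$. For $B\ge2$, let $\ell(u,y)=\min\{B,h(|u-y|)\}$, where $h(s)=0.9s+s^2/40$ for $s\le2$ and $h(s)=s-0.1$ for $s\ge2$. Then $L=W=\DX=1$. The risks are strongly convex on $\cW$ and have unique minimizers. Diversity holds with $\epsilon=0$, because $\Phi$ is a singleton. Every $\tilde w_t$ equals $1$, and we can make the last term of \eqref{eq:FHD} arbitrarily small by choosing $n$ last. Both examples use a minimizer with residual zero, which \cite{FHD} permits, as it prescribes no rule for ties.

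\paragraph{Unrestricted completion.}
Let $K=2$ and $T<D$. Add $B+1$ to one unseen entry of the all-ones matrix. The result has rank at most $2$, residual zero and $\cE=B/D$. For large $B$ this exceeds any fixed multiple of the second term of \eqref{eq:FHD}.

\paragraph{The constant for $p=1$.}
Let $K=1$ and $T=\lfloor d^{3/2}\rfloor$, with $d$ even and large. The probability that $S$ lies in the first $d/2$ rows is between $(1/2-T/D)^T$ and $2^{-T}$. Let $\delta$ be a quarter of this probability. On that event, take the matrix equal to $1$ on those rows and $-1$ on the others. It lies in $\cC$ and has residual zero and $\cE=0.95$. The second term of \eqref{eq:FHD} tends to $\sqrt{\log2}<0.84$ as $d\to\infty$. So \eqref{eq:FHD} fails with probability at least $4\delta$.

\subsection{Completion without a Restriction}\label{app:free}

\begin{proposition}
Let Assumption~\ref{assum} hold and put $a=W+B/(L\DX)$. With probability at least $1-2\delta$, every low-rank tensor $\wh\cT=(\hat w_t)_t$ satisfies
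\[
\cE(\wh\cT,\hat\phi)\le\frac{L\DX}T\sum_{t\in S}\|\hat w_t-\tilde w_t\|
+13(R+B)\sqrt{\frac{Q\log(8ed)+\log(1/\delta)}T}+\sqrt{2\pi}\,La\,\Gs .
\]
\end{proposition}

\begin{proof}
Replace the loss of a classifier $v\in\R^p$ by the upper bound
\[
\max\big\{\ell(\ip v{\phi(x)},y),\ \min\{B,L\DX(\|v\|-W)\}\big\}.
\]
This is $L\DX$-Lipschitz in $v$, is unchanged on $\cW$, and equals $B$ when $\|v\|\ge a$. For this loss, the proof of Lemma~\ref{lem:rep} applies to every $U\in(\R^p)^D$, with $a$ and $R+B=L\DX a$ in place of $W$ and $R$. Indeed, all excess losses lie in $[-B,B]$, and domains with $\|U_t\|\ge a$ drop out of both Rademacher averages.

Let $\rho(v,v')=\min\{a,\|v-v'\|\}$ if at least one of $v,v'$ has norm at most $a$, and let $\rho(v,v')=0$ otherwise. The new losses of $v$ and $v'$ differ by at most $L\DX\rho(v,v')$. Put
\[
\kappa(v,v')=\frac{(a^2+\ip v{v'})^2}{(a^2+\|v\|^2)(a^2+\|v'\|^2)}\in[0,1].
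\]
If $\|v\|\le a$ and $s=\|v-v'\|$, then Cauchy--Schwarz gives
\[
1-\kappa(v,v')\ge\frac{a^2s^2}{(a^2+\|v\|^2)(a^2+\|v'\|^2)}\ge\frac{s^2}{2(a^2+(a+s)^2)}\ge\frac{\rho(v,v')^2}{10a^2}.
\]
Thus $\kappa\le e^{-\rho^2/(10a^2)}$ in all cases.

Let $q=Q/M$ and $N=\binom{2MD+q}q\le(8ed)^Q$. Suppose that low-rank tensors $U^0,\dots,U^N$ satisfy $\sum_t\rho(U^i_t,U^j_t)^2>10a^2\log N$ for all $i\ne j$. The matrix with entries $\prod_t\kappa(U^i_t,U^j_t)$ has unit diagonal and all other entries in $[0,1/N)$, so it is invertible. Rescale its rows and columns to clear the denominators. Its rows are then values of polynomials of degree at most $2MD$ in $q$ variables, which is a contradiction as in Lemma~\ref{lem:net}.

A maximal separated family therefore has at most $N$ members. Every low-rank tensor can be moved to one of them while changing each of the new $\cE$ and $\wh\cE$ by at most $(R+B)\sqrt{10\log N/T}$. Take the union bound as in Theorem~\ref{thm:main}. Apart from the residual and Gaussian terms, the error is at most
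\[
\frac{R+B}{\sqrt T}\Big(2+2\sqrt{10\log N}+3\sqrt{2\log(N/\delta)}\Big),
\]
and $2+2\sqrt{10}+3\sqrt2<13$.
\end{proof}

\subsection{The Residual When $W<1$}\label{app:smallW}

Rescaling $(w,\phi)$ to $(w/W,W\phi)$ makes $W=1$ and changes neither the predictions nor $R$. Alternatively, under the further hypotheses of \cite{FHD}, the residual can be moved into the last term of \eqref{eq:FHD}, so that its coefficient does not matter.

Put $\eta=\frac1T\sum_{t\in S}\cE_t(\tilde w_t,\hat\phi)$. As in \cite{FHD}, $(\nu,\epsilon)$-diversity gives $\cE_t(w,\phi^*)\le\cE_t(w,\hat\phi)+\eta/\nu+\epsilon$ for $w\in\cW$, and $\lambda$-strong convexity gives $\cE_t(w,\phi^*)\ge\frac\lambda2\|w-w_t^*\|^2$. A minimizer of the residual does at least as well as $\cT^*$, so
\[
\frac1T\sum_{t\in S}\|\hat w_t-\tilde w_t\|_1\le\frac1T\sum_{t\in S}\|w_t^*-\tilde w_t\|_1
\le\sqrt{\frac{2p}\lambda\Big(\big(1+\tfrac1\nu\big)\eta+\epsilon\Big)} .
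\]
By comparison of volumes, $\cW$ has a $(W/\sqrt n)$-net with at most $(3\sqrt n)^p$ points. Given $S$, apply \eqref{eq:data} to every assignment of net points to the source domains. With probability at least $1-\delta$,
\[
\eta\le\frac{2R}{\sqrt n}+\sqrt{2\pi}\,LW\Gs+2R\sqrt{\frac{2pT\log(3\sqrt n)+2\log(1/\delta)}{nT}} .
\]
The residual is thus $\tilde{\mathcal O}(\tau^{1/4})+\mathcal O(\sqrt\epsilon)$, where the hidden constants now depend also on $p$, $\lambda$ and $\nu$. A term of order $\sqrt\epsilon$ also occurs in the proof in \cite{FHD} and is suppressed in \eqref{eq:FHD}. With the same convention, Theorem~\ref{thm:main} yields the corrected form of \eqref{eq:FHD} for $W<1$ as well, with probability at least $1-3\delta$.

\end{document}
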